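\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}

\newcommand{\T}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\Tb}[1]{\overline{\T{#1}}}
\newcommand{\ec}{\mathring{\mathfrak{e}}}
\newcommand{\PT}{\T{P}_{T}}
\newcommand{\PN}{\T{P}_{T^\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Her}{^{\mathsf H}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{Exact tensor completion without a dual certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
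\begin{abstract}
We consider the completion of an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ from randomly sampled entries, in the framework of the tensor singular value decomposition (t-SVD). The main theorem of Zhang and Aeron states that, under standard incoherence with parameter $\mu_0$, tensor nuclear norm minimization is exact with high probability at a sampling rate of order $\mu_0 r\log((n_1+n_2)n_3)/\min\{n_1,n_2\}$. We give a short proof of this theorem with the single logarithm as stated. The original golfing argument needs a second logarithm, and even for matrices the single logarithm was reached only in 2026, through moment estimates for dual certificates of high degree. Our proof constructs no certificate and uses no near-isometry on the tangent space. It rules out bad perturbations directly, by one symmetrization in a weighted $\ell_1$ norm whose weights depend on the sample.
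\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:1}

\IEEEPARstart{A}{multidimensional} array can be recovered from a small part of its entries only if it has some structure. For third-order tensors one such structure is low tubal rank, which is defined through the t-SVD \cite{Kilmer}. Its convex surrogate is the tensor nuclear norm, used for completion in \cite{ZEAHK}. Zhang and Aeron \cite[Theorem 3.1]{ZA} stated that minimizing this norm recovers an incoherent tensor of tubal rank $r$ from $O(\mu_0 r\max\{n_1,n_2\}n_3\log((n_1+n_2)n_3))$ random entries. For $n_3=1$ this is matrix completion at the order of the lower bound of Cand\`es and Tao \cite{CT}.

In this paper we prove that theorem in three steps. We first attach a weight to every entry, by summing a nonnegative series over paths in the sample. We then split the sample into two halves at random, and show that every perturbation which could defeat the convex program has nearly the same weighted $\ell_1$ mass on both halves. Finally, we note that a perturbation which vanishes on one half has, on average, its fair share of mass on the other. The last two statements are incompatible unless the perturbation is zero.

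Only two results are quoted: the contraction principle and the tail bound for a matrix Rademacher series. Both concern sums that are linear in independent signs, and each is used once.

\subsection{Related Work}

The earlier proofs in Table~\ref{table} share one plan, due to Cand\`es and Recht \cite{CR}. They show that sampling is a near-isometry on a tangent space, construct a dual certificate supported on the sample, and bound its spectral norm off the tangent space.

\begin{table}[ht]
\caption{Proofs of exact completion for $n_1=n_2=n$}
\label{table}
\centering
\begin{tabular}{|l|l|l|p{7cm}|}
\hline
\textbf{Proof} & \textbf{Format} & \textbf{Order of $pn/(\mu_0r)$ needed} & \textbf{Method}\\ \hline
\cite{Chen} & Matrix & $\log^2 n$ & Golfing certificate\\ \hline
\cite{ZA} & t-SVD & $\log^2(nn_3)$ (see below) & Golfing certificate\\ \hline
\cite{DC} & Matrix & $\log n\,\log(2\mu_0r)$ & Certificate from golfing and leave-one-out analysis\\ \hline
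\cite{Hariri} & Matrix & $\log n$ & Neumann certificate, trace moments and cumulants\\ \hline
\cite{Yan} & Matrix & $\log n$ & U-statistic certificate, iterated noncommutative Rosenthal inequality\\ \hline
This paper & t-SVD & $\log(nn_3)$ & One symmetrization, no certificate\\ \hline
\end{tabular}
\end{table}

\subsubsection{Proofs Based on Golfing}
The golfing scheme of Gross \cite{Gross}, developed for entry sampling by Recht \cite{Recht} and Chen \cite{Chen}, builds the certificate from independent batches of samples. Zhang and Aeron carried it over to the t-SVD. In the February 2015 version of \cite{ZA}, Appendix C uses $20\log(nn_3)$ batches and requires each to have rate at least a constant times $\mu_0r\log(nn_3)/n$. As written, the argument therefore needs one more logarithm than the theorem allows. The later t-SVD guarantee of Lu et al.\ \cite{Lu} has a squared logarithm. For matrices, Ding and Chen \cite{DC} reduced the second logarithm to $\log(2\mu_0r)$.

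\subsubsection{Proofs Based on High Moments}
The closest results are those of Hariri \cite{Hariri} and Yan et al.\ \cite{Yan}, who obtain the single logarithm for matrices. Hariri expands trace powers of a truncated Neumann series over set partitions. He controls the terms by cumulant estimates, a bound for cycles of frame vectors and a graph count. Yan et al.\ write the certificate as a sum of U-statistics with distinct labels. They represent each degree by its own system of batches, and iterate a noncommutative Rosenthal inequality at a moment order that depends on the degree.

Both proofs must estimate signed, matrix-valued polynomials of degree up to about $\log n$, in addition to the near-isometry and the residual of the certificate. None of these estimates is needed here. Our only polynomials of high degree are scalar and have nonnegative coefficients, and Markov's inequality suffices for them. Moreover, the matrix theorems cannot be applied to the Fourier slices of a tensor one at a time, because each sampled entry involves all of the slices. We know of no earlier complete proof of the single logarithm for general $n_3$.

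\subsubsection{Proofs Based on Symmetrization}
Our tools come from other problems. Comparing two halves of a sample is the device of Vapnik and Chervonenkis \cite{VC}. Contraction followed by nuclear norm duality is standard in approximate matrix completion, see for example \cite{NW}. Contraction followed by a coordinatewise bound on a projected sign vector comes from the embedding of subspaces of $L_1$, by Talagrand \cite{Tal} and by Cohen and Peng \cite{CP}, where Lewis weights play the role of our weights. Measuring residuals by their row and column norms is due to Chen \cite{Chen}, and the elementary estimates in Fact~\ref{fact:inc} are versions of computations in \cite{Chen,ZA}. Lemma~\ref{lem:tail} is the disjointness argument of Erd\H{o}s and Tetali \cite{ET}, as used in the deletion method of Janson and Ruci\'nski \cite{JR}.

What we add is the choice of weights that makes symmetrization yield exact recovery. The series defining them can be viewed as a Neumann series \cite{CR,CT} with squared coefficients. Like the signed series in \cite{Yan}, it runs over distinct indices.

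\subsection{Organization of the paper}
Section~\ref{sec:2} recalls the t-SVD, and Section~\ref{sec:3} states the theorem. Section~\ref{sec:4} derives it from one proposition and one lemma, and Section~\ref{sec:5} concludes. The proposition and the lemma are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Notations and preliminaries}
\label{sec:2}

We use the algebra of \cite{Kilmer} with the normalizations of \cite{ZA}. Tensors are real. The entries of an $n_1\times n_2\times n_3$ tensor $\T{Z}$ are written $\T{Z}_a$, where $a=(i,j,k)$ ranges over $\Lambda=[n_1]\times[n_2]\times[n_3]$. A \emph{slice of $\Lambda$} is the set of indices with a given $i$ (a horizontal slice) or with a given $j$ (a lateral slice). For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ is the nuclear norm and $(\cdot)\Her$ is the conjugate transpose.

\begin{defn}[Block diagonal form and t-product]
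Let $\widehat{\T{Z}}^{(1)},\dots,\widehat{\T{Z}}^{(n_3)}$ be the frontal slices of the unnormalized discrete Fourier transform of $\T{Z}$ along the third mode. Let $\Tb{Z}$ be the block diagonal matrix with these blocks. The t-product, the transpose and the identity tensor are determined by
\[
\overline{\T{X}*\T{Z}}=\Tb{X}\,\Tb{Z},\qquad \overline{\T{Z}^\top}=\Tb{Z}\Her,\qquad \Tb{I}=I .
\]
\end{defn}

\begin{defn}[Tubal rank and reduced t-SVD]
The tubal rank $r$ of $\T{M}$ is the largest rank of the matrices $\widehat{\T{M}}^{(\ell)}$. Their singular value decompositions give the reduced t-SVD $\T{M}=\T{U}*\T{S}*\T{V}^\top$. Here $\T{U}\in\mathbb{R}^{n_1\times r\times n_3}$ and $\T{V}\in\mathbb{R}^{n_2\times r\times n_3}$ satisfy $\T{U}^\top*\T{U}=\T{V}^\top*\T{V}=\T{I}$, and $\Tb{S}$ is diagonal with nonnegative entries. Some of its diagonal entries may be zero.
\end{defn}

\begin{defn}[Inner product and norms]
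Put $\langle\T{X},\T{Z}\rangle=\sum_a\T{X}_a\T{Z}_a$ and $\|\T{Z}\|_F^2=\langle\T{Z},\T{Z}\rangle$. The tensor nuclear norm is $\|\T{Z}\|_{TNN}=\|\Tb{Z}\|_*$. Parseval's identity and matrix norm duality give
\begin{equation}
\label{eq:dual}
\langle\T{X},\T{Z}\rangle=\frac1{n_3}\tr\big(\Tb{X}\Her\Tb{Z}\big),\qquad
|\langle\T{X},\T{Z}\rangle|\le\frac1{n_3}\|\Tb{X}\|\,\|\T{Z}\|_{TNN}.
\end{equation}
\end{defn}

\begin{defn}[Standard bases]
The tensor column $\ec_i$, of size $n_1\times1\times n_3$ or $n_2\times1\times n_3$, has a one at $(i,1,1)$ and zeros elsewhere. Thus $\ec_i^\top*\T{Z}$ and $\T{Z}*\ec_j$ are the horizontal and lateral slices of $\T{Z}$. The unit tensor $\T{E}_a$ has a one at $a=(i,j,k)$ and zeros elsewhere. In terms of the usual basis vectors,
\begin{equation}
\label{eq:unit}
\Tb{E}_a=D_k\otimes e_ie_j^\top ,
\end{equation}
where $D_k$ is an $n_3\times n_3$ diagonal matrix whose diagonal entries are roots of unity.
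\end{defn}

\section{Main Result}
\label{sec:3}

Fix $\T{M}\in\mathbb{R}^{n_1\times n_2\times n_3}$ of tubal rank $r\ge1$. (The zero tensor is always recovered.) Let $\Omega\subseteq\Lambda$ contain each index independently with probability $p$, and consider the program
\begin{equation}
\label{eq:min}
\min_{\T{X}}\ \|\T{X}\|_{TNN}\qquad\text{subject to}\quad \T{X}_a=\T{M}_a\ \text{ for all }a\in\Omega .
\end{equation}

\begin{defn}[Standard tensor incoherence \cite{ZA}]
The tensor $\T{M}=\T{U}*\T{S}*\T{V}^\top$ is incoherent with parameter $\mu_0>0$ if
\begin{equation}
\label{eq:inc}
\max_{i\in[n_1]}\|\T{U}^\top*\ec_i\|_F^2\le\frac{\mu_0r}{n_1},\qquad
\max_{j\in[n_2]}\|\T{V}^\top*\ec_j\|_F^2\le\frac{\mu_0r}{n_2}.
\end{equation}
\end{defn}

The Frobenius norm of a tensor column is called its $\ell_{2^*}$ norm in \cite{ZA}. The following is Theorem 3.1 of that paper, with the explicit constants $c_0=2^{18}$, $c_1=1$ and $c_2=4$. We have not optimized them.

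\begin{theorem}
\label{thm:main}
Let $\T{M}$ satisfy \eqref{eq:inc}, and let
\begin{equation}
\label{eq:p}
p\ge 2^{18}\,\frac{\mu_0r\log((n_1+n_2)n_3)}{\min\{n_1,n_2\}} .
\end{equation}
With probability at least $1-((n_1+n_2)n_3)^{-4}$, the program \eqref{eq:min} has $\T{M}$ as its only minimizer.
\end{theorem}

\section{Proof of the main result}
\label{sec:4}

Throughout the proof we write
\[
d=(n_1+n_2)n_3,\qquad \nu=\frac{\mu_0r}{\min\{n_1,n_2\}},\qquad \T{W}=\T{U}*\T{V}^\top ,
\]
so that \eqref{eq:p} reads $p\ge2^{18}\nu\log d$. Note that $d\ge2$ and $|\Lambda|\le d^2/4$. Since $\sum_i\|\T{U}^\top*\ec_i\|_F^2=r\ge1$ and $p\le1$, we also have $1/d\le\nu\le1/2$.

Let $\T{Q}_1=\T{U}*\T{U}^\top$ and $\T{Q}_2=\T{V}*\T{V}^\top$. The matrices $\Tb{Q}_1$ and $\Tb{Q}_2$ are orthogonal projections. By \eqref{eq:dual}, so are the maps
\[
\PN(\T{Z})=(\T{I}-\T{Q}_1)*\T{Z}*(\T{I}-\T{Q}_2),\qquad \PT(\T{Z})=\T{Z}-\PN(\T{Z}).
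\]
The perturbations to be excluded lie in the deterministic cone
\[
K=\Big\{\T{Z}:\ \frac1{n_3}\|\PN(\T{Z})\|_{TNN}\le\sum_{a\in\Lambda}|\T{W}_a|\,|\T{Z}_a|\Big\}.
\]

\begin{fact}
\label{fact:cone}
If $\|\T{M}+\T{Z}\|_{TNN}\le\|\T{M}\|_{TNN}$, then $\T{Z}\in K$.
\end{fact}

\begin{proof}
This is the usual subgradient inequality. Let $L\Sigma R\Her$ be a compact SVD of $\overline{\PN(\T{Z})}$ and put $G=LR\Her$, with $G=0$ if $\PN(\T{Z})=0$. Then $\Tb{U}\Her G=0$ and $G\Tb{V}=0$, so $\|\Tb{W}+G\|\le1$. Hence
\[
\|\T{M}+\T{Z}\|_{TNN}\ge\tr\big((\Tb{W}+G)\Her(\Tb{M}+\Tb{Z})\big)
=\|\T{M}\|_{TNN}+n_3\langle\T{W},\T{Z}\rangle+\|\PN(\T{Z})\|_{TNN}. \qedhere
\]
\end{proof}

Define a symmetric nonnegative matrix indexed by $\Lambda$,
\[
H_{ab}=\langle\T{E}_a,\PT(\T{E}_b)\rangle^2 .
\]
The next proposition supplies the weights. It is proved in Appendix~\ref{app:A}.

\begin{proposition}
\label{prop:weights}
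There are weights $g_a=g_a(\Omega)$, $a\in\Lambda$, that satisfy the following conditions.
\begin{enumerate}
\item Each $g_a$ is a function of $\Omega\setminus\{a\}$, and $\max\{|\T{W}_a|,1/d\}\le g_a\le1$.
\item With probability at least $1-d^{-6}$, for every $a\in\Lambda$ and every slice $J$ of $\Lambda$,
\begin{equation}
\label{eq:var}
\sum_{b\in\Omega}H_{ab}\,g_b^2\le32\nu p\,g_a^2,\qquad \sum_{b\in J\cap\Omega}g_b^2\le32\nu p .
\end{equation}
\end{enumerate}
\end{proposition}

Let $(\eps_a)_{a\in\Lambda}$ be independent uniform signs, independent of $\Omega$. They split $\Omega$ into two halves. We measure the imbalance between the halves by
\[
\rho=\sup\Big\{\Big|\sum_{a\in\Omega}\eps_ag_a|\T{Z}_a|\Big|:\ \T{Z}\in K,\ \|\T{Z}\|_g\le1\Big\},
\qquad\text{where}\quad\|\T{Z}\|_g=\sum_{a\in\Lambda}g_a|\T{Z}_a| .
\]
Clearly $\rho\le1$. The two bounds in \eqref{eq:var} are the variance bounds needed for the next lemma, which is proved in Appendix~\ref{app:B}.

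\begin{lemma}
\label{lem:rho}
$\Prob[\rho>p/4]\le3d^{-6}$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\Omega_-=\{a\in\Omega:\eps_a=-1\}$. Call $\Omega_-$ \emph{bad} if some nonzero $\T{Z}\in K$ vanishes on it. If $\T{M}$ is not the only minimizer of \eqref{eq:min}, then by Fact~\ref{fact:cone} some nonzero $\T{Z}\in K$ vanishes on all of $\Omega$, so $\Omega_-$ is bad.

Condition on a bad value of $\Omega_-$, and fix a nonzero $\T{Z}\in K$ that vanishes on it. Write $\Prob'$ and $\E'$ for the conditional probability and expectation. The events $\{a\in\Omega\}$ remain independent under $\Prob'$. For $a\notin\Omega_-$ they have probability $p/(2-p)\ge p/2$. Since $\T{Z}$ vanishes at every sampled index with a negative sign,
\[
\rho\,\|\T{Z}\|_g\ge\sum_{a\notin\Omega_-}\mathbf{1}_{a\in\Omega}\,g_a|\T{Z}_a| .
\]
By Condition 1, $g_a$ is independent of $\mathbf{1}_{a\in\Omega}$ under $\Prob'$. Therefore
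\[
\E'\big[\rho\,\|\T{Z}\|_g\big]\ge\frac p2\,\E'\|\T{Z}\|_g .
\]
On the other hand, $1/d\le g_a\le1$ gives $\|\T{Z}\|_g\le\sum_a|\T{Z}_a|\le d\,\E'\|\T{Z}\|_g$. Together with $\rho\le1$, this yields
\[
\E'\big[\rho\,\|\T{Z}\|_g\big]\le\Big(\frac p4+d\,\Prob'[\rho>p/4]\Big)\,\E'\|\T{Z}\|_g .
\]
As $\E'\|\T{Z}\|_g>0$, we conclude that $\Prob'[\rho>p/4]\ge p/(4d)$ for every bad value of $\Omega_-$. Averaging over these values and using Lemma~\ref{lem:rho},
\[
\Prob[\Omega_-\text{ is bad}]\le\frac{4d}{p}\,\Prob[\rho>p/4]\le\frac{12}{p\,d^{5}}\le d^{-4},
\]
where the last step uses $p\ge12\nu\ge12/d$.
\end{proof}

\section{Conclusion}
\label{sec:5}

We have proved the t-SVD completion theorem of \cite{ZA} with its stated single logarithm, for all dimensions and under standard incoherence alone. Taking $n_3=1$ gives a new proof of the matrix completion bound of \cite{Hariri,Yan} in the Bernoulli model.

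Golfing pays one logarithm for concentration and another for the number of correction steps. In the present proof the corrections are replaced by a single series of nonnegative terms, and all of those terms use the same sample. Only the logarithm for concentration remains.

\appendices

\section{Proof of Proposition~\ref{prop:weights}}
\label{app:A}

For a nonnegative vector $x\in\mathbb{R}^\Lambda$, let $\|x\|_{\rm sl}=\max_J\sum_{a\in J}x_a$, where $J$ ranges over the slices of $\Lambda$. We first record what is needed from incoherence.

\begin{fact}
\label{fact:inc}
For all $a,b\in\Lambda$, all slices $J$ and all nonnegative $x\in\mathbb{R}^\Lambda$:
\begin{enumerate}
\item[(a)] $|\T{W}_a|\le\nu$ and $\sum_{c\in J}\T{W}_c^2\le\nu$;
\item[(b)] $H_{ab}\le4\nu^2$ and $\sum_{c\in\Lambda}H_{cb}\le2\nu$;
\item[(c)] $\|Hx\|_{\rm sl}\le2\nu\|x\|_{\rm sl}$.
\end{enumerate}
\end{fact}

\begin{proof}
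We treat horizontal slices. For lateral slices, exchange the roles of $\T{U}$ and $\T{V}$.

(a) Let $a=(i,j,k)$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
|\T{W}_a|\le\frac1{n_3}\sum_{\ell=1}^{n_3}\big\|e_i^\top\widehat{\T{U}}^{(\ell)}\big\|_2\,\big\|e_j^\top\widehat{\T{V}}^{(\ell)}\big\|_2
\le\|\T{U}^\top*\ec_i\|_F\,\|\T{V}^\top*\ec_j\|_F\le\nu .
\]
Also $\|\ec_i^\top*\T{W}\|_F^2=\|\ec_i^\top*\T{U}\|_F^2\le\nu$.

(b) Let $b=(i',j',k')$ and write
\begin{equation}
\label{eq:split}
\PT(\T{E}_b)=\T{Q}_1*\T{E}_b*(\T{I}-\T{Q}_2)+\T{E}_b*\T{Q}_2 .
\end{equation}
The two terms are orthogonal. By \eqref{eq:unit}, $\|\T{Q}_1*\T{E}_b\|_F^2=\|\T{U}^\top*\ec_{i'}\|_F^2\le\nu$, and likewise $\|\T{E}_b*\T{Q}_2\|_F^2\le\nu$. Hence $\sum_cH_{cb}=\|\PT(\T{E}_b)\|_F^2\le2\nu$, and $H_{ab}=\langle\PT(\T{E}_a),\PT(\T{E}_b)\rangle^2\le4\nu^2$.

(c) The terms of \eqref{eq:split} stay orthogonal after multiplication by $\ec_i^\top$ on the left. So, for the $i$th horizontal slice $J$,
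\[
\sum_{a\in J}H_{ab}=\|\ec_i^\top*\PT(\T{E}_b)\|_F^2\le\|\ec_i^\top*\T{Q}_1*\ec_{i'}\|_F^2+\nu\,\mathbf{1}_{i=i'} .
\]
The right side depends on $b$ only through $i'$, and its sum over $i'$ is $\|\ec_i^\top*\T{Q}_1\|_F^2+\nu\le2\nu$. Multiply by $x_b$, then sum first over $(j',k')$ and then over $i'$.
\end{proof}

We also use an elementary tail bound, in the manner of \cite{ET,JR}.

\begin{lemma}
\label{lem:tail}
Consider a finite family of nonempty sets $\gamma\subseteq\Lambda$, with repetitions allowed. Suppose each has at most $q$ elements and carries a deterministic coefficient $w_\gamma\ge0$. Put
\[
F=\sum_{\gamma\subseteq\Omega}w_\gamma,\qquad \Delta=\max_{b\in\Lambda}\ \sum_{\gamma:\ b\in\gamma\subseteq\Omega}w_\gamma .
\]
Then $\Prob[F>2\E F+sq\Delta]\le2^{-s}$ for every integer $s\ge1$.
\end{lemma}

\begin{proof}
Let $Y$ be the sum of $w_{\gamma_1}\cdots w_{\gamma_s}$ over ordered $s$-tuples of pairwise disjoint members contained in $\Omega$. By independence, $\E Y\le(\E F)^s$. Now choose the members of such a tuple one at a time. Those already chosen cover at most $sq$ indices, so they exclude at most $sq\Delta$ of the sum $F$. Hence $Y\ge\max\{F-sq\Delta,0\}^s$. Apply Markov's inequality to $Y$.
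\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:weights}}]
Put $A=H/(16\nu p)$ and $v_a=\T{W}_a^2+d^{-2}$. A slice has at most $d$ elements and $\nu\ge1/d$, so Fact~\ref{fact:inc} gives
\begin{equation}
\label{eq:A}
v_a\le2\nu^2,\qquad\|v\|_{\rm sl}\le2\nu,\qquad A_{ab}\le\frac{\nu}{4p},\qquad
\sum_{b\in\Lambda}A_{ab}\le\frac1{8p},\qquad\|Ax\|_{\rm sl}\le\frac{\|x\|_{\rm sl}}{8p}\quad(x\ge0).
\end{equation}
Define the \emph{value} of a sequence $(a_0,\dots,a_m)$ in $\Lambda$, $m\ge0$, to be $A_{a_0a_1}\cdots A_{a_{m-1}a_m}v_{a_m}$. Call the sequence a \emph{path} if its indices are distinct. Let $f_a$ be the total value of all paths with $a_0=a$ and $a_1,\dots,a_m\in\Omega$, and set
\[
g_a=\min\{1,\sqrt{f_a}\}.
\]

\textbf{Condition 1.} A path that starts at $a$ does not return to $a$, so $f_a$ depends only on $\Omega\setminus\{a\}$. The path $(a)$ gives $f_a\ge v_a$. Since $|\T{W}_a|\le\nu\le1$, the bounds on $g_a$ follow.

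\textbf{Condition 2.} Let $s=\lceil9\log_2d\rceil$, so that $s\nu\le p$. For a slice $J$ and $0\le m<|\Lambda|$, let $F_{J,m}$ be the total value of the paths $(a_0,\dots,a_m)$ that lie entirely in $\Omega$ and have $a_0\in J$. Apply Lemma~\ref{lem:tail} to each $F_{J,m}$ with $q=m+1$, and to each sum $\sum_{b\in\Omega}A_{ab}$ with $q=1$. There are at most $(d+1)|\Lambda|\le d^3$ applications. All the resulting bounds therefore hold with probability at least $1-d^32^{-s}\ge1-d^{-6}$, and we work on this event. By \eqref{eq:A},
\begin{equation}
\label{eq:half}
\sum_{b\in\Omega}A_{ab}\le\frac14+\frac{s\nu}{4p}\le\frac12\qquad\text{for all }a\in\Lambda .
\end{equation}
In particular $f_a\le2\nu^2\sum_{m\ge0}2^{-m}=4\nu^2\le1$, so $g_a^2=f_a$ for all $a$.

\emph{The first bound in \eqref{eq:var}.} The sum $\sum_{b\in\Omega}A_{ab}f_b$ is the total value of the sequences $(a,a_1,\dots,a_m)$ in which $m\ge1$ and $a_1,\dots,a_m$ are distinct elements of $\Omega$. Those that do not return to $a$ contribute at most $f_a$. A sequence with $a_t=a$, $t\ge1$, consists of a loop of $t$ steps in $\Omega$ followed by a path counted in $f_a$. By \eqref{eq:half}, these sequences contribute at most $2^{-t}f_a$. Summing over $t$,
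\[
\sum_{b\in\Omega}A_{ab}f_b\le2f_a ,
\]
which is the required bound after multiplication by $16\nu p$.

\emph{The second bound in \eqref{eq:var}.} A path with $m+1$ indices lies in $\Omega$ with probability $p^{m+1}$. So \eqref{eq:A} gives
\[
\E F_{J,m}\le p^{m+1}\|A^mv\|_{\rm sl}\le2\nu p\,8^{-m}.
\]
Next fix an index $b$ and a position $t\in\{0,\dots,m\}$, and consider the paths in $\Omega$ with $a_t=b$. Bound $v_{a_m}$ by $2\nu^2$, and sum out the other $m$ indices from the two ends towards position $t$. By \eqref{eq:half} and the symmetry of $A$, each summation contributes a factor of at most $1/2$. The quantity $\Delta$ associated with $F_{J,m}$ is therefore at most $2\nu^2(m+1)2^{-m}$. Using $\sum_{m\ge0}(m+1)^22^{-m}=12$, we obtain
\[
\sum_{b\in J\cap\Omega}f_b=\sum_mF_{J,m}
\le\sum_{m\ge0}\Big(4\nu p\,8^{-m}+2s\nu^2(m+1)^22^{-m}\Big)
\le5\nu p+24s\nu^2\le32\nu p . \qedhere
\]
\end{proof}

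\section{Proof of Lemma~\ref{lem:rho}}
\label{app:B}

We use two standard theorems. In both, $(\eps_b)$ is a finite family of independent uniform signs.

\begin{theorem}[Contraction principle {\cite[Theorem 4.12]{LT}}, for the map $t\mapsto|t|$]
\label{thm:contr}
Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing, and let $\Theta$ be a bounded set of real vectors $\theta=(\theta_b)$. Then
\[
\E\,\Phi\Big(\frac12\sup_{\theta\in\Theta}\Big|\sum_b\eps_b|\theta_b|\Big|\Big)
\le\E\,\Phi\Big(\sup_{\theta\in\Theta}\Big|\sum_b\eps_b\theta_b\Big|\Big).
\]
\end{theorem}

\begin{theorem}[Matrix Rademacher series {\cite[Theorem 1.5]{Tropp}}]
\label{thm:series}
Let $B_b$ be fixed complex $d_1\times d_2$ matrices, and let $\sigma>0$ satisfy $\|\sum_bB_bB_b\Her\|\le\sigma^2$ and $\|\sum_bB_b\Her B_b\|\le\sigma^2$. Then for all $t\ge0$,
\[
\Prob\Big[\Big\|\sum_b\eps_bB_b\Big\|\ge t\Big]\le(d_1+d_2)\,e^{-t^2/(2\sigma^2)} .
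\]
\end{theorem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rho}}]
Fix a sample $\Omega$ for which \eqref{eq:var} holds, and put $\sigma^2=32\nu p$. The weights are now fixed, and only the signs are random. Define
\[
\T{X}=\sum_{b\in\Omega}\eps_bg_b\T{E}_b,\qquad
B=\Tb{X}\oplus\diag\Big(\frac{\PT(\T{X})_a}{g_a}\Big)_{a\in\Lambda}.
\]
Let $\T{Z}\in K$ with $\|\T{Z}\|_g\le1$. Since $g_a\ge|\T{W}_a|$, the definition of $K$ gives $\|\PN(\T{Z})\|_{TNN}\le n_3$. By \eqref{eq:dual},
\begin{equation}
\label{eq:linear}
\Big|\sum_{b\in\Omega}\eps_bg_b\T{Z}_b\Big|
=\big|\langle\T{X},\PN(\T{Z})\rangle+\langle\PT(\T{X}),\T{Z}\rangle\big|
\le\|\Tb{X}\|+\max_{a\in\Lambda}\frac{|\PT(\T{X})_a|}{g_a}\le2\|B\| .
\end{equation}

We have $B=\sum_{b\in\Omega}\eps_bB_b$, where
\[
B_b=g_b\Big(\Tb{E}_b\oplus\diag\big(\langle\T{E}_a,\PT(\T{E}_b)\rangle/g_a\big)_{a\in\Lambda}\Big).
\]
The two dimensions of $B_b$ add up to $d+2|\Lambda|$. By \eqref{eq:unit}, the matrices $\sum_bB_bB_b\Her$ and $\sum_bB_b\Her B_b$ are diagonal. Each diagonal entry is either $\sum_{b\in J\cap\Omega}g_b^2$ for a slice $J$, or $g_a^{-2}\sum_{b\in\Omega}H_{ab}g_b^2$ for an index $a$. By \eqref{eq:var}, all of them are at most $\sigma^2$. Integrating the tail bound of Theorem~\ref{thm:series} gives
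\[
\E_\eps\exp\Big(\frac{\|B\|^2}{4\sigma^2}\Big)\le1+(d+2|\Lambda|)\int_1^\infty u^{-2}\,du\le2d^2 .
\]

Apply Theorem~\ref{thm:contr} with $\Phi(x)=\exp(x^2/(16\sigma^2))$ and $\Theta=\{(g_b\T{Z}_b)_{b\in\Omega}:\T{Z}\in K,\ \|\T{Z}\|_g\le1\}$. By \eqref{eq:linear}, $\E_\eps\Phi(\rho/2)\le\E_\eps\Phi(2\|B\|)\le2d^2$. Markov's inequality and $p\ge2^{18}\nu\log d$ now give
\[
\Prob_\eps[\rho>p/4]\le\frac{2d^2}{\Phi(p/8)}=2d^2\exp\Big(-\frac{p}{2^{15}\nu}\Big)\le2d^{-6}.
\]
The samples that violate \eqref{eq:var} have total probability at most $d^{-6}$, and the lemma follows.
\end{proof}

\end{document}
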